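\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tc}{\tilde{\chi}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\sat}{\operatorname{sat}}

\title{A Short Proof of String Stability for\\
Mesoscopic Platoons with ISS Gain Less than One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a time-invariant platoon in which each vehicle is driven
only by those ahead. Every solution is assumed to satisfy, vehicle by
vehicle, an Input-to-State Stability (ISS) estimate with linear gain
less than one, uniformly in the vehicle and in the platoon length.
Mirabilio et al.\ proved that such a platoon is String Stable, and
used a composite Lyapunov function to prove Asymptotic String
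Stability under two further hypotheses. We obtain both conclusions
from one induction, whose step consists of two inequalities. The
further hypotheses are not needed.
\end{abstract}

\section{Introduction}

String Stability asks that small initial errors in a platoon remain
small, however many vehicles it contains \cite{SH}. Mirabilio, Iovine,
De Santis, Di Benedetto and Pola \cite{M} study this property for
mesoscopic controllers, which give each vehicle aggregate information
on all the vehicles ahead. Their main result, \cite[Theorem~1]{M}, has
two parts. First, a uniform Input-to-State Stability (ISS) estimate
with linear gain less than one implies String Stability. Second, the
errors also tend to zero if the isolated subsystems are exponentially
stable and the interconnection terms are linearly bounded. The proof
uses a recursion with geometric sums, a converse Lyapunov theorem, a
composite Lyapunov function and a lemma on $M$-matrices. A case study
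appears in \cite{Mc}, and disturbances are treated in \cite{Md}.

This paper proves both conclusions from the ISS estimate alone,
assumed along every solution of the time-invariant closed loop. The
idea is to name the final bound $M$ in advance and to pass a single
statement down the string: \emph{the error is bounded by $M$ and tends
to zero}. The ISS estimate started at time $0$ passes on the bound,
and the same estimate started at time $t$ passes on the limit.

The ingredients are classical. Restarting an ISS estimate halfway
through a time interval is the standard argument for cascades, due to
Sontag \cite{S}; see also \cite[Lemma~4.7]{K}. Induction along the
string is used in \cite{M} and by Besselink and Johansson \cite{BJ},
who treat coupling to the predecessor only and allow disturbances. Our
contribution is the arrangement of the induction, and the resulting
removal of steps and hypotheses.

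The shortest earlier route that we know is to specialize the
small-gain argument of Jiang, Teel and Praly \cite{JTP}, in the form
given for networks by Dashkovskiy, R\"uffer and Wirth
\cite[Lemma~3 and proof of Theorem~4]{DRW}; see \cite{Mi} for infinite
networks. It has four steps:
\begin{enumerate}
\item take suprema over a finite horizon, and solve the resulting
inequality for the supremum;
\item restart the estimate;
\item identify the upper limit of the tail suprema with that of the
state;
\item solve a second inequality for this upper limit.
\end{enumerate}
That argument is already short, and it covers feedback loops and
external inputs, which ours does not. For a platoon, our proof keeps
step~2, replaces step~1 by a substitution, and drops steps~3 and~4.
No unknown quantity appears on both sides of an inequality, and no
auxiliary result is invoked.

Sections~\ref{s:model} and~\ref{s:tools} recall the setting of
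\cite{M}. Section~\ref{s:main} contains the theorem and its complete
proof, followed by complements on which the proof does not depend.
Section~\ref{s:laws} treats the two control laws of \cite{M}, and
Section~\ref{s:concl} concludes.

\medskip
\textbf{Notation - } We write $|\cdot|$ for the Euclidean norm and the
induced matrix norm, and
$|x|_\infty^{[s,t]}=\sup_{s\le\tau\le t}|x(\tau)|$. A maximum over the
empty set is $0$. A function on $[0,\infty)$ is of class $\mathcal K$
if it is continuous, strictly increasing and zero at zero, and of
class $\mathcal K_\infty$ if it is also unbounded. A function $\beta$
is of class $\mathcal{KL}$ if each $\beta(\cdot,t)$ is of class
$\mathcal K$ and each $\beta(s,\cdot)$ is nonincreasing with limit $0$.

\section{Modeling and String Stability definitions}\label{s:model}

\subsection{Platoon modeling}

Vehicles $i=0,\dots,N$ obey $\dot p_i=v_i$, $\dot v_i=u_i$, and follow
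a virtual leader $i=-1$ of constant speed. Put
$\Delta p_i=p_i-p_{i-1}$ and $\Delta v_i=v_i-v_{i-1}$. Let
$\Delta\bar p>0$ be the desired distance and $\rho_i\in\mathbb R^r$,
$r\ge1$, the state of the $i$-th controller. The error of vehicle $i$
is
\[
 \tc_i=(\Delta p_i+\Delta\bar p,\ \Delta v_i,\ \rho_i)
 \in\mathbb R^{2+r}.
\]
The closed loop considered in \cite{M} has the form
\begin{equation}\label{e:sys}
 \dot{\tc}_i=f_{cl}(\tc_i)+g_{cl,i}(\tc_{i-1},\dots,\tc_0),
 \quad 0\le i\le N,
\end{equation}
where $g_{cl,0}=0$, and $f_{cl}$ and all $g_{cl,i}$ vanish at the
origin.

A \emph{solution} is a locally absolutely continuous function
$\tc=(\tc_0,\dots,\tc_N)$ on $[0,\infty)$ that satisfies \eqref{e:sys}
almost everywhere. As in \cite{M}, the results describe solutions and
do not address their existence. We assume neither uniqueness nor
continuity of the right-hand side. Since \eqref{e:sys} is time
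invariant, $\tc(t+\cdot)$ is a solution whenever $\tc$ is one and
$t\ge0$. The convention $\Delta p_0\equiv-\Delta\bar p$ of \cite{M} is
also preserved by such shifts, so it may be imposed or not.

\subsection{String Stability definitions}

The following notions are those of \cite[Definitions~1 and~2]{M}.

\begin{definition}[String Stability]
System \eqref{e:sys} is String Stable if each $\epsilon>0$ admits a
$\delta>0$, independent of $N$, such that every solution with
$\max_i|\tc_i(0)|<\delta$ has $\max_i|\tc_i(t)|<\epsilon$ for all
$t\ge0$.
\end{definition}

\begin{definition}[Asymptotic String Stability]
A String Stable system \eqref{e:sys} is Asymptotically String Stable
if $\tc_i(t)\to0$ as $t\to\infty$, for every $N$, every solution and
every $i$.
\end{definition}

\section{Control tools}\label{s:tools}

The objects below, taken from \cite{M}, are needed only for the
application in Section~\ref{s:laws}.

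\subsection{Spacing policies}

The reference for $\Delta p_i$ is $-\Delta\bar p$ under the constant
spacing policy. Under the variable spacing policy it is
$-\Delta\bar p-\rho_{1,i}$, where $\rho_{1,i}$ is the first component
of $\rho_i$, as in \cite{Mc}. In either case, $e_i$ denotes
$\Delta p_i$ minus its reference.

\subsection{Macroscopic information}

Let $\mu_{\Delta p,i}$ and $\sigma_{\Delta p,i}$ be the mean and
standard deviation of the numbers $\Delta p_j+\Delta\bar p$,
$0\le j\le i$. Define $\mu_{\Delta v,i}$ and $\sigma_{\Delta v,i}$
likewise from the $\Delta v_j$. For constants
$\gamma_{\Delta p},\gamma_{\Delta v}>0$ and $a,b\ge0$, put
\begin{align*}
 \psi_l^i&=\gamma_l\operatorname{sign}(\mu_{l,i})\,\sigma_{l,i},
 \qquad l\in\{\Delta p,\Delta v\},\\
 w_i&=a\psi_{\Delta p}^{i-1}+b\psi_{\Delta v}^{i-1},\qquad w_0=0.
\end{align*}
A standard deviation is at most the root mean square, hence at most
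the largest absolute value. Therefore
\begin{equation}\label{e:w}
 |w_i|\le d\max_{j<i}|\tc_j|,\qquad
 d=a\gamma_{\Delta p}+b\gamma_{\Delta v}.
\end{equation}

\section{Mesoscopic String Stability}\label{s:main}

\begin{theorem}\label{t:main}
Let $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and
$\tg\in(0,1)$, with $\gamma(s)\le\tg s$ for all $s\ge0$. Suppose that,
for every $N$, every solution of \eqref{e:sys} satisfies
\begin{equation}\label{e:iss}
 |\tc_i(t)|\le\beta(|\tc_i(0)|,t)
 +\gamma\Big(\max_{j<i}|\tc_j|_\infty^{[0,t]}\Big)
\end{equation}
for all $0\le i\le N$ and $t\ge0$. Then \eqref{e:sys} is
Asymptotically String Stable, and in particular String Stable.
\end{theorem}

\begin{proof}
Fix $N$ and a solution, and set
\[
 M=\frac{\beta(\max_j|\tc_j(0)|,0)}{1-\tg}.
\]
We show by induction on $i$ that $\tc_i$ is bounded by $M$ and tends
to zero. Assume this for all $j<i$, which is no assumption when $i=0$.
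By \eqref{e:iss}, for all $t\ge0$,
\begin{equation}\label{e:one}
 |\tc_i(t)|\le(1-\tg)M+\tg M=M.
\end{equation}
Applying \eqref{e:iss} to the solution $\tc(t+\cdot)$, at time $t$,
now gives
\begin{equation}\label{e:two}
 |\tc_i(2t)|\le\beta(M,t)+\tg\max_{j<i}|\tc_j|_\infty^{[t,2t]}.
\end{equation}
Both terms on the right tend to zero as $t\to\infty$, the second
because each of the finitely many $\tc_j$, $j<i$, does. This completes
the induction.

Given $\epsilon>0$, choose $\delta>0$ with
$\beta(\delta,0)<(1-\tg)\epsilon$. This $\delta$ does not depend on
$N$, and $\max_j|\tc_j(0)|<\delta$ implies $M<\epsilon$.
\end{proof}

Theorem~\ref{t:main} contains both parts of \cite[Theorem~1]{M}, and
\eqref{e:one} is the bound obtained there. For convergence, \cite{M}
also assumes that the origin of $\dot z=f_{cl}(z)$ is exponentially
stable and that
\begin{equation}\label{e:lin}
 |g_{cl,i}(\tc_{i-1},\dots,\tc_0)|\le\sum_{j<i}k_{ij}|\tc_j|
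\end{equation}
for some constants $k_{ij}\ge0$. Neither assumption was used.

\begin{remark}
The convergence is uniform in $i$ and $N$, as in
\cite[Theorem~2]{BJ} for coupling to the predecessor. Indeed,
\[
 h(t)=\sum_{k\ge0}\tg^k\beta(M,t/2^{k+1})
\]
is nonincreasing, tends to zero by dominated convergence, and
satisfies $h(2t)=\beta(M,t)+\tg h(t)$. So \eqref{e:two} gives
$|\tc_i(t)|\le h(t)$ by induction on $i$.
\end{remark}

The theorem in \cite{M} puts no restriction on the initial state, and
we have read \eqref{e:iss} accordingly. Elsewhere in \cite{M} the
controllers start from a prescribed $\rho_i(0)$. If \eqref{e:iss} is
assumed only for such solutions, it cannot be restarted. In that case
the two extra hypotheses of \cite{M} give a substitute for
\eqref{e:two}, still without a Lyapunov function.

\begin{proposition}\label{p:init}
Let the hypotheses of Theorem~\ref{t:main} hold, with \eqref{e:iss}
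required only on some set of solutions. Suppose that \eqref{e:lin}
holds, that $f_{cl}$ is locally Lipschitz, and that the origin of
$\dot z=f_{cl}(z)$ is globally exponentially stable. Then the
conclusions of Theorem~\ref{t:main} hold for that set of solutions.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:init}.
\end{proof}

The conditions on $f_{cl}$ are implicit in the global use that
\cite{M} makes of the converse Lyapunov theorem.

Finally, the gain needs to be small only in \eqref{e:one}, and only at
the level $M$. This leads to the exact condition on $\gamma$.

\begin{proposition}\label{p:sharp}
For $\gamma\in\mathcal K_\infty$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\gamma(M)<M$ for arbitrarily small $M>0$;
\item[(ii)] every system of the form \eqref{e:sys} whose solutions all
satisfy \eqref{e:iss}, with this $\gamma$ and some
$\beta\in\mathcal{KL}$ independent of $i$ and $N$, is Asymptotically
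String Stable.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{a:sharp}.
\end{proof}

\section{Mesoscopic Control Laws}\label{s:laws}

We now recover \cite[Theorems~2 and~3]{M}. The constants
$K_p,K_v,\lambda,\lambda_1,\lambda_2$ are positive. As in those
theorems, speed and acceleration limits are not imposed.

\subsection{Constant spacing policy}

Here $r=1$, $\eta_i=\Delta v_i+K_pe_i$, and
\begin{equation}\label{e:cp}
\begin{aligned}
 \dot\rho_i&=-\lambda\rho_i+w_i,\\
 u_i&=u_{i-1}-e_i-K_v\eta_i-K_p\Delta v_i-\rho_i.
\end{aligned}
\end{equation}

\subsection{Variable spacing policy}

Here $r=2$,
$\eta_i=\Delta v_i-\lambda_1\rho_{1,i}+\rho_{2,i}+K_pe_i$, and
\begin{equation}\label{e:vp}
\begin{aligned}
 \dot\rho_{1,i}&=-\lambda_1\rho_{1,i}+\rho_{2,i},\qquad
 \dot\rho_{2,i}=-\lambda_2\rho_{2,i}+w_i,\\
 u_i&=u_{i-1}-e_i-K_v\eta_i-K_p\Delta v_i\\
 &\quad-(K_p-\lambda_1)\dot\rho_{1,i}-\dot\rho_{2,i}.
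\end{aligned}
\end{equation}

\begin{theorem}\label{t:laws}
Under either \eqref{e:cp} or \eqref{e:vp}, the isolated subsystems are
exponentially stable. There is a constant $C>0$, independent of
$a,b,i,N$, such that for $d>0$ every solution satisfies \eqref{e:iss}
with $\gamma(s)=Cds$ and an exponentially decaying $\beta$ independent
of $i$ and $N$. If $0<d<1/C$, the platoon is Asymptotically String
Stable.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:laws}.
\end{proof}

\section{Conclusion}\label{s:concl}

For a time-invariant platoon coupled only to the vehicles ahead, a
uniform ISS estimate with linear gain less than one, valid along every
solution, suffices for Asymptotic String Stability. The proof consists
of passing a bound and a limit from each group of vehicles to the next
vehicle, by \eqref{e:one} and \eqref{e:two}.

\appendices

\section{Proof of Proposition~\ref{p:init}}\label{a:init}

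The bound \eqref{e:one} and the choice of $\delta$ use no time shift,
so only convergence needs a new argument. Assume that $\tc_j\to0$ for
all $j<i$. By \eqref{e:lin}, the function
$q(t)=g_{cl,i}(\tc_{i-1}(t),\dots,\tc_0(t))$ tends to zero.

Fix $t\ge0$, and let $z$ solve $\dot z=f_{cl}(z)$ with
$z(0)=\tc_i(t)$. Then $|z(s)|\le cMe^{-\kappa s}$, with constants
$c\ge1$ and $\kappa>0$ that depend only on $f_{cl}$. Both $z$ and
$\tc_i$ stay in the closed ball of radius $cM$, on which $f_{cl}$ has
a Lipschitz constant $L$. Gronwall's inequality, applied to
$\tc_i(t+\cdot)-z$ on $[0,T]$, gives
\[
 |\tc_i(t+T)|\le cMe^{-\kappa T}+Te^{LT}|q|_\infty^{[t,t+T]}.
\]
Letting $t\to\infty$ and then $T\to\infty$ shows that $\tc_i\to0$.
\hfill$\square$

\section{Proof of Proposition~\ref{p:sharp}}\label{a:sharp}

Assume (i). Given $\epsilon>0$, choose $M<\epsilon$ with
$\gamma(M)<M$, and then $\delta>0$ with
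$\beta(\delta,0)+\gamma(M)\le M$. For initial errors below $\delta$,
induction on $i$ gives
$|\tc_i(t)|\le\beta(\delta,0)+\gamma(M)\le M$. This is String
Stability. For an arbitrary solution, \eqref{e:iss} shows by induction
that each $\tc_i$ is bounded, say by $M_i$. Restarting gives
\[
 |\tc_i(2t)|\le\beta(M_i,t)
 +\gamma\Big(\max_{j<i}|\tc_j|_\infty^{[t,2t]}\Big),
\]
so $\tc_i\to0$ by induction. Thus (ii) holds.

If (i) fails, then $\gamma(s)\ge s$ on some interval $[0,s_0]$ with
$s_0>0$. Let $\sat$ be the projection of $\mathbb R$ onto
$[-s_0,s_0]$, so that $|\sat y|\le\gamma(|y|)$. Write
$\tc_i=(y_i,z_i)\in\mathbb R\times\mathbb R^{1+r}$, put $y_{-1}=0$,
and consider
\[
 \dot y_i=-y_i+|z_i|+\sat y_{i-1},\qquad \dot z_i=-|z_i|^2z_i.
\]
This system has the form \eqref{e:sys}, although it is not meant as a
vehicle model. We have $|z_i(t)|=\zeta(|z_i(0)|,t)$, where
$\zeta(s,t)=s/\sqrt{1+2s^2t}$ is of class $\mathcal{KL}$. Splitting
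the integral at $t/2$ gives
\[
 \int_0^te^{-(t-\tau)}\zeta(s,\tau)\,d\tau
 \le se^{-t/2}+\zeta(s,t/2).
\]
By variation of constants and $|\tc_i|\le|y_i|+|z_i|$, the estimate
\eqref{e:iss} holds with $\beta(s,t)=2se^{-t/2}+2\zeta(s,t/2)$.

Suppose that the system is String Stable, and take $\epsilon=s_0$.
Then for some $\theta>0$ the solutions with $y_i(0)=0$ and
$|z_i(0)|=\theta$ satisfy $|y_i(t)|<s_0$ for all $N$, $i$ and $t$. The
saturation is therefore inactive, and solving the linear equations in
turn gives
\[
 y_i(t)=\int_0^te^{-\tau}\sum_{k=0}^i\frac{\tau^k}{k!}\,
 \zeta(\theta,t-\tau)\,d\tau .
\]
Letting $i\to\infty$ yields $\int_0^t\zeta(\theta,\tau)\,d\tau\le s_0$
for all $t$. This is false, because $\zeta(\theta,\cdot)$ is not
integrable. Thus (ii) fails. \hfill$\square$

\section{Proof of Theorem~\ref{t:laws}}\label{a:laws}

For either law the closed loop is $\dot{\tc}_i=A\tc_i+Gw_i$, where $A$
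and $G\ne0$ do not depend on $a,b,i,N$. The map
$\tc_i\mapsto(e_i,\eta_i,\rho_i)$ is linear and invertible. Using
$\Delta\dot v_i=u_i-u_{i-1}$, we find
\[
 \dot e_i=-K_pe_i+\eta_i,\qquad
 \dot\eta_i=-e_i-K_v\eta_i-
 \begin{cases}
  \rho_i&\text{for \eqref{e:cp}},\\
  0&\text{for \eqref{e:vp}}.
 \end{cases}
\]
So $A$ is similar to a block triangular matrix. One diagonal block is
$\left[\begin{smallmatrix}-K_p&1\\-1&-K_v\end{smallmatrix}\right]$,
which has negative trace and positive determinant. The other has the
eigenvalue $-\lambda$, or the eigenvalues $-\lambda_1,-\lambda_2$.
Hence $|e^{At}|\le ce^{-\kappa t}$ for some $c,\kappa>0$, which is
exponential stability of the isolated subsystems.

Put $C=\int_0^\infty|e^{As}G|\,ds$. Variation of constants and
\eqref{e:w} give
\[
 |\tc_i(t)|\le ce^{-\kappa t}|\tc_i(0)|
 +Cd\max_{j<i}|\tc_j|_\infty^{[0,t]}
\]
for every solution, whatever the value of $\rho_i(0)$. This is
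\eqref{e:iss}, and Theorem~\ref{t:main} applies when $0<Cd<1$.
\hfill$\square$

\end{document}
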